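\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\oR}{\overline{R}_\star}
\newcommand{\oP}{\overline{P}_\star}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{wid}
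\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cert}{Cert}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmax}{argmax}

\title{Kernelized Markov Decision Processes with Arbitrary State Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a kernelized Markov decision process (MDP), the mean reward and the mean next state lie in reproducing kernel Hilbert spaces. Regret bounds for this model are stated through the maximum information gain of the kernels, and say nothing when that gain grows linearly. We ask whether learning then fails, and show that it does not. Only the information gain among the actions at a single state has to be small, and the dependence of the kernels on the state may be arbitrary. Under the usual Lipschitz assumption on future values, the minimax regret over such kernels is $\tilde\Theta(T^{3/4})$ if the assumption is imposed on all next-state distributions. It is $\tilde\Theta(T^{(m+2)/(m+3)})$, with $m$ the state dimension, if it is imposed only on the distributions that the MDP can produce. In the first case we also find the optimal rate for every Mat\'ern state kernel, which is polynomially below $\sqrt{\gamma_TT}$. The algorithm needs no planner and no knowledge of the noise law. For finite model classes it gives regret bounds with no eluder dimension.
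\end{abstract}

\section{INTRODUCTION}

A reinforcement learner in a continuous environment never sees the same state twice, so it has to generalize. \citet{CG19} model this by placing the mean reward and the mean next state in Reproducing Kernel Hilbert Spaces (RKHSs). Following \citet{OVR14}, they also assume that the optimal future value is Lipschitz in the mean of the next state. They prove a regret bound $\tO(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain of the kernels over all state-action pairs.

This bound is vacuous for rough kernels. For a Mat\'ern kernel of smoothness $\nu$ on $m$-dimensional states, that happens as soon as $\nu\le m/2$. Even the bandit rate $\sqrt{\gamma_TT}$ approaches $T$ as $\nu\to0$, and in bandits this rate is unavoidable \citep{SBC17,MS26}. One expects the same of MDPs, since a learner that can steer the state must search it for hidden rewards.

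The model, however, contains two regularity assumptions, and the Lipschitz one has so far served only to turn prediction errors into value errors. We ask what it gives for exploration: \emph{is a kernelized MDP learnable when the kernel on the states is merely bounded, and at what rate?}

\subsection*{Overview of Main Results}

The Lipschitz assumption can be read in two ways. The \emph{strong} reading imposes it on all distributions over states. The \emph{weak} reading imposes it only on the transition distributions of the true MDP. We answer the question under both.

Some restriction on the actions is needed even when there is one state. In Results \ref{res:strong} and \ref{res:weak}, the information gain \emph{at each fixed state} is polylogarithmic. This holds for any bounded kernel with a fixed number of actions. It also holds for any bounded state kernel multiplied by a linear or squared exponential action kernel.

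\begin{result}[Strong reading, informal]\label{res:strong}
For every state kernel, Algorithm \ref{alg} has regret $\tO(T^{3/4})$. For the Mat\'ern-$\nu$ state kernel and an action kernel of finite rank, its regret is $\tO\big(T^{(2\nu+3m)/(4\nu+4m)}\big)$. Both exponents are optimal.
\end{result}

These are contextual bandit rates, although the dynamics may be deterministic and fully controllable. The second is polynomially smaller than $\sqrt{\gamma_TT}$ for every $\nu$ and $m$.

\begin{result}[Weak reading, informal]\label{res:weak}
For every state kernel, Algorithm \ref{alg} has regret $\tO\big(T^{(m+2)/(m+3)}\big)$. The exponent is optimal, even for episodes of length two with known dynamics.
\end{result}

At accuracy $\epsilon$ there are $\epsilon^{-m}$ regions into which the mean next state can be steered. With an arbitrary kernel, learning how to act in one region takes $\epsilon^{-4}$ samples. Checking that there is nothing left to learn there takes only $\epsilon^{-3}$. The norm bound lets the learner pay the first price once for all regions together, while the second is paid in each region. This gives the exponent $m+3$.

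\begin{result}[No eluder dimension, informal]
Suppose that the mean reward and mean transition come from an arbitrary finite class $\cF$, and that the action set $\cA$ is finite. Under the strong reading, regret $\tO(\sqrt{|\cA|\,T\ln|\cF|})$ is achievable.
\end{result}

Note: These statements treat $m$, the Lipschitz constant, the norm bounds and the noise level as constants. As in \citet{CG19}, they take the episode length to be $H=O(\ln T)$. Theorem \ref{thm:upper} gives the dependence on $H$ and on the Lipschitz constant.

\paragraph{Related Work}
Later bounds for kernelized mean dynamics \citep{KKLOS20,CBK20,FWPP26} all involve the information gain over states and actions. For RKHS balls this quantity is equivalent to the eluder dimension used by \citet{OVR14}, as shown by \citet{HKLL21}. The strong reading is an instance of the linear $Q^*/V^*$ model of \citet{DKL21}, whose bound also depends on the information gain.

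In contextual bandits, online regression is known to suffice, and it gives the dimension-free rate $T^{3/4}$ \citep{AL99,FR20}. In MDPs, eluder-type conditions can be replaced by coverage of the state distributions \citep{XFBJK23}, or, for linear optimal values and few actions, by a simulator \citep{WAJ21}. We assume neither. The closest rates are those of \citet{HSL26}, who find the minimax regret when the transition \emph{density} lies in a Sobolev RKHS. The Mat\'ern exponent in Result \ref{res:strong} is their state exponent at action dimension zero. Their model bounds the state density under every policy, whereas ours constrains only the mean and the tails of a transition.

We borrow several tools. The action rule is the log-determinant barrier of \citet{FGMZ20}, and the predictor is the online Newton step \citep{HAK07}. Learning values on cells follows \citet{DVZ19} and \citet{MMPR24}. The device of losing only a factor $1+O(1/H)$ per period is from \citet{JABJ18}. That the error of an estimate can be measured faster than it can be removed is classical \citep{IS03,RV06}, and has been used in contextual bandits \citep{FKL19,KVB20}. Here we use it to certify the value bounds that drive exploration.

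\section{PROBLEM STATEMENT}

An unknown MDP has states $\cS\subset\Real^m$, actions $\cA\subset\Real^n$ and episode length $H$. Let $\cZ=\cS\times\cA$. Playing $z=(s,a)$ produces a reward with mean $\oR(z)$ and a next state $s'\sim P_\star(z)$ with mean $\oP(z)$. We take $\cA$ finite. Its size does not enter Theorem \ref{thm:upper}, and compact action sets are covered by the remark after Lemma \ref{lem:sandwich}. We write $V^\star_h$ and $Q^\star_h$ for the optimal value functions at period $h$, with $V^\star_{H+1}=0$.

\paragraph{Assumption (A1)}
\citet{CG19} assume that, for next-state distributions $\varphi_1,\varphi_2$ with means $\overline\varphi_1,\overline\varphi_2$,
\begin{equation}\label{eq:A1}
\big|\E_{\varphi_1}V^\star_{h+1}-\E_{\varphi_2}V^\star_{h+1}\big|\le L\norm{\overline\varphi_1-\overline\varphi_2}_2 .
\end{equation}
We take $L\ge1$. Under the weak reading, $\varphi_1,\varphi_2$ range over $\{P_\star(z):z\in\cZ\}$. By Lipschitz extension, there are then $L$-Lipschitz functions $U_h:\Real^m\to\Real$, with $U_H=0$, such that
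\begin{equation}\label{eq:U}
\E_{s'\sim P_\star(z)}V^\star_{h+1}(s')=U_h(\oP(z)),\qquad\text{and so}\qquad Q^\star_h(z)=\oR(z)+U_h(\oP(z)).
\end{equation}
Under the strong reading, $\varphi_1,\varphi_2$ range over all distributions on $\cS$ that have a mean. The map $\varphi\mapsto\E_\varphi V^\star_{h+1}$ respects mixtures and depends only on $\overline\varphi$, so $U_h$ can then be taken affine.

We treat the two readings as the ends of a scale. For $q\in[1,\infty]$, we say that \textbf{(A1$_q$)} holds if \eqref{eq:U} holds with $L$-Lipschitz $U_h$ and, in addition:
\begin{itemize}
\item if $1<q<\infty$, the partial derivatives of $U_h$ of orders $1,\dots,\lceil q\rceil-1$ are bounded by $L$, and those of the top order are H\"older with exponent $q-\lceil q\rceil+1$ and constant $L$;
\item if $q=\infty$, each $U_h$ is affine.
\end{itemize}
The weak reading is (A1$_1$), and the strong reading implies (A1$_\infty$). Nothing is assumed about the values of suboptimal policies.

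\paragraph{Regularity and noise assumptions (A2), (A3)}
Let $f_0=\oR$, and let $f_1,\dots,f_m$ be the coordinates of $\oP$. Assumption \textbf{(A2)} is that $\norm{f_i}_{k_i}\le B$ for known kernels $k_i$ on $\cZ$ with $k_i(z,z)\le1$. A single transition kernel $k_P$ on $\cZ\times\{1,\dots,m\}$, as in \citet{CG19}, gives this with $k_i=k_P((\cdot,i),(\cdot,i))$. It follows that $|f_i|\le B$ and that $\oP$ takes values in $\cX=[-B,B]^m$.

Call the reward and the coordinates of the next state the \emph{outcomes} $0,1,\dots,m$. Assumption \textbf{(A3)} is that, given $z$, outcome $i$ minus $f_i(z)$ is $\sigma$-sub-Gaussian. The noise law is unknown and may depend on $z$. We put no condition on its covariance.

\paragraph{Regret}
In episode $l$ the learner starts from a state $s_{l,1}$ fixed in advance and follows a randomized policy $\pi_l$. After $\tau$ episodes, or $T=\tau H$ steps,
\[
\Regret(T)=\sum_{l=1}^\tau\big(V^\star_1(s_{l,1})-V^{\pi_l}_1(s_{l,1})\big).
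\]

\paragraph{Notations}
We write $z_{l,h}=(s_{l,h},a_{l,h})$ and $\phi_i(z)=k_i(z,\cdot)$. The symbol $\tO$ hides powers of $\ln(\tau HL)$ and constants depending on $m,q,B,\sigma$ and on the constant $c_\gamma$ introduced below.

\section{ALGORITHM}

The algorithm keeps no confidence set for the model. It keeps point predictions of the model and upper and lower bounds on the functions $U_h$. Its numerical parameters are set in Section \ref{sec:upper}.

\subsection{Representing Uncertainty}

\paragraph{Predictors}
For each period $h$ and outcome $i$ there is a predictor $\hat f_{h,i}$, initially $0$, and an operator $\bA$, initially $\lambda I$. A sample $(z,y)$ updates them by
\begin{equation}\label{eq:newton}
\bA\leftarrow\bA+\phi_i(z)\phi_i(z)^T,\qquad
\hat f\leftarrow\Pi_{\bA}\Big(\hat f+\big(y-\hat f(z)\big)\bA^{-1}\phi_i(z)\Big).
\end{equation}
Here $\Pi_{\bA}$ projects onto $\{\norm f_{k_i}\le B\}$ in the norm defined by $\bA$. Without the projection, this is the Gaussian process posterior mean. Put $\hat R_h=\hat f_{h,0}$ and $\hat P_h=(\hat f_{h,1},\dots,\hat f_{h,m})$.

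\paragraph{Brackets}
Cut $\cX$ into $M=K^m$ equal cubes, called cells. Let $\psi(x)\in\Real^d$ list the monomials of degree less than $q$, or of degree at most one if $q=\infty$. Thus $d=1$ for $q=1$, and $d=m+1$ for $q=\infty$. By Taylor's theorem there is $C_0=C_0(m,q,B)$ such that $\norm{\psi}_1\le C_0$ on $\cX$ and, for each $h<H$ and cell $c$, some vector $w^\star_{h,c}$ satisfies
\begin{equation}\label{eq:taylor}
\norm{w^\star_{h,c}}_\infty\le C_0(H+L),\qquad
|U_h(x)-\inner{w^\star_{h,c}}{\psi(x)}|\le\varepsilon:=C_0LK^{-q}\quad(x\in c).
\end{equation}
For $q=\infty$ we take $K=1$ and $\varepsilon=0$.

The algorithm keeps a polytope $\cW_{h,c}$, initially $[-R_0,R_0]^d$ with $R_0=C_0(H+L)+1$. For $x\in c$, define
\[
U_h^+(x)=\max_{w\in\cW_{h,c}}\inner w{\psi(x)}+\varepsilon,\qquad
U_h^-(x)=\min_{w\in\cW_{h,c}}\inner w{\psi(x)}-\varepsilon .
\]
Let $U^\pm_H=0$ and $Q^\pm_h(z)=\hat R_h(z)+U_h^\pm(\hat P_h(z))$. A subscript $l$ marks the version of an object in force during episode $l$.

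For a convex body $\cW$, let $\wid_\cW(u)=\max_{w,w'\in\cW}\inner{w-w'}u$. Put $x_{l,h}=\hat P_{l,h}(z_{l,h})$. The \emph{width} of episode $l$ at period $h<H$ is $\omega_{l,h}=\wid_{\cW}(\psi(x_{l,h}))$, where $\cW$ is the current polytope of period $h$ and of the cell containing $x_{l,h}$. We set $\omega_{l,H}=0$. All widths are at most $\omega_{\max}=2C_0R_0$.

\paragraph{Certificates}
Take $t$ points with kernel matrix $\bK$, observed outcomes $y\in\Real^t$ and predictions $\hat y\in\Real^t$. Let $S=\bK(\bK+4t^\theta I)^{-1}$, and let $S^\circ$ be $S$ with its diagonal set to zero. Define
\begin{equation}\label{eq:cert}
\begin{aligned}
\Cert&=2(y-\hat y)^TS^\circ(y-\hat y)+4\hat y^T(I-S)\hat y+2\zeta,\\
\zeta&=8B^2t^\theta+8\sigma^2\iota+C_1\sigma^2\big(\sqrt{\iota\tr S}+\iota\big),
\end{aligned}
\end{equation}
where $C_1$ is the absolute constant in \eqref{eq:HW}. Lemma \ref{lem:cert} shows that $\Cert$ bounds the total squared error of $\hat y$ and is not much larger than it. The entries of $\hat y$ may come from different predictors.

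\subsection{Certified Value Bracketing}

For a state $s$ and a distribution $\pi$ on $\cA$, let
\[
\Sigma_{i,s,\pi}=\sum_a\pi(a)\phi_i(s,a)\phi_i(s,a)^T,\qquad
\cI_s(\pi)=\sum_{i=0}^m\ln\det(I+\tau\Sigma_{i,s,\pi}).
\]
The policy trades optimistic value against information about the actions at the current state:
\begin{equation}\label{eq:policy}
\pi_{l,h}(\cdot\mid s)\in\argmax_\pi\Big\{\eta\sum_a\pi(a)Q^+_{l,h}(s,a)+\cI_s(\pi)\Big\}.
\end{equation}

Each episode is used for one purpose, chosen at random. It either trains the predictors or is stored in a \emph{box} indexed by a period $h$ and a cell $c$. What happened after $z_{l,h}$ in a stored episode is not read until its box is opened.

To \emph{open} box $(h,c)$, split its episodes into \emph{groups} according to the class of $\psi(x_{l,h})$ in the partition that Lemma \ref{lem:geom}(a) gives for $\cW_{h,c}$. For a group $G$ of $t\ge1$ episodes, compute \eqref{eq:cert} for each period $j\in\{h,h+1\}$ and each outcome $i$. Use the kernel $k_i$, the points $z_{l,j}$ and the predictions $\hat f_{l,j,i}(z_{l,j})$, for $l\in G$. Let $\hat D_G$ be $2L^2$ times the sum of these $2(m+1)$ certificates. Put
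\[
\Psi_G=\sum_{l\in G}\psi(x_{l,h}),\qquad
y_l^+=\max_aQ^+_{l,h+1}(s_{l,h+1},a),\qquad
y_l^-=Q^-_{l,h+1}(z_{l,h+1}),
\]
\[
b_G=t\Big(\varepsilon+\frac{4\Gamma}\eta\Big)+2\eta\hat D_G+\eta\iota\big(3D_{\max}+H^2B^2\big),\qquad D_{\max}=8(m+1)L^2B^2 .
\]
Then intersect $\cW_{h,c}$ with the slabs
\begin{equation}\label{eq:slab}
\Big\{w:\ \sum_{l\in G}y_l^--b_G\le\inner w{\Psi_G}\le\sum_{l\in G}y^+_l+b_G\Big\}
\end{equation}
of all the groups. If the intersection has empty interior, leave $\cW_{h,c}$ as it was.

\begin{algorithm}[h]
\caption{Certified Value Bracketing}\label{alg}
\begin{algorithmic}
\FOR{episode $l=1,\dots,\tau$}
\STATE Play the policy \eqref{eq:policy} for $H$ periods.
\STATE Draw $J_l$ uniformly from $\{0,\dots,H-1\}$.
\IF{$J_l=0$}
\STATE Update each $\hat f_{h,i}$ by \eqref{eq:newton}, using $z_{l,h}$ and its outcome $i$.
\ELSE
\STATE Let $h=J_l$, and let $c$ be the cell containing $x_{l,h}$.
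\STATE Store the episode in box $(h,c)$, with weight $\omega_{l,h}$.
\STATE Let $\Omega'$ be the total weight removed from this box at earlier openings.
\STATE If the weight now in the box is at least $1+\rho\Omega'$, open the box and empty it.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational issues}
The algorithm never solves an MDP. For $q=1$ the polytopes are intervals. The work then consists of kernel matrix computations and the concave program \eqref{eq:policy} at each visited state.

\section{MAIN RESULTS}

\subsection{Preliminaries and assumptions}

\paragraph{Information gain at a fixed state}
Let $\Gamma=\max\{1,\sup_{s,\pi}\cI_s(\pi)\}$. It involves kernel values only between pairs that share a state, and $\Gamma\le(m+1)\tau$. If the kernels have rank at most $r$ at each fixed state, then $\Gamma=O(r\ln\tau)$. One can always take $r=|\cA|$, and one can take $r=n$ for a state kernel times a linear action kernel. With a squared exponential action kernel on a bounded set, $\Gamma=O(\ln^{n+1}\tau)$.

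\paragraph{Overall information gain (A4)}
Let $\gamma_t(k,\lambda)$ be the supremum of $\frac12\ln\det(I+\bK/\lambda)$ over kernel matrices of $t$ points of $\cZ$, with repetition allowed. Assumption \textbf{(A4)} is that, for some $\alpha\in(0,1]$,
\[
\gamma_t(k_i,\lambda)\le c_\gamma(t/\lambda)^\alpha\qquad\text{for all $i$ and all $t,\lambda\ge1$}.
\]
\emph{Every bounded kernel satisfies this with $\alpha=1$}, because $\ln\det(I+\bK/\lambda)\le\tr\bK/\lambda$. The assumption only lets the bound improve when the kernel is better.

\subsection{Regret Bound for Certified Value Bracketing}\label{sec:upper}

\paragraph{Choice of parameters}
Let $K=\lfloor\tau^{1/(q(2+\alpha)+m)}\rfloor$ and
\begin{gather*}
\iota=\ln\big(12(m+1)H\tau^2\big),\qquad\lambda=8\tau^{\frac\alpha{1+\alpha}},\qquad\theta=\frac\alpha{2+\alpha},\qquad
\Lambda=\tau^{\frac\alpha{1+\alpha}}+M^{1-\theta}\tau^\theta,\qquad
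\eta=\frac{\sqrt{\Gamma\tau/\Lambda}}{LH^{d+2}},\\
\delta=\frac1{8H},\qquad r_0=\min\Big\{1,\frac1{C_0\eta}\Big\},\qquad
N=d\,\delta^{-d}\ln\frac{R_0}{r_0},\qquad\rho=\frac\delta{N+1}.
\end{gather*}

\begin{theorem}[Regret bound for arbitrary state kernels]\label{thm:upper}
Let (A1$_q$) and (A2)--(A4) hold. Then Algorithm \ref{alg} satisfies
\[
\E[\Regret(T)]=\tO\Big(LH^{d+4}\sqrt\Gamma\;\tau^{1-1/p}\Big),\qquad
p=\max\Big\{2+2\alpha,\ 2+\alpha+\frac mq\Big\}.
\]
\end{theorem}

\paragraph{Interpretation of the bound}
When $\Gamma=\tO(1)$, about $\epsilon^{-p}$ episodes bring the average regret down to $\epsilon$. The first term of $p$ is the cost of one regression over the whole space. The second is the cost of a test with $\epsilon^{-2-\alpha}$ samples in each of $\epsilon^{-m/q}$ cells.

\paragraph{(a) Arbitrary bounded kernels}
Take $\alpha=1$. The bound is $\tO(LH^5\sqrt\Gamma\,\tau^{(m+2)/(m+3)})$ under the weak reading, and $\tO(LH^{m+5}\sqrt\Gamma\,\tau^{3/4})$ under the strong one.

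\paragraph{(b) Mat\'ern kernels}
For a Mat\'ern-$\nu$ kernel on $[0,1]^m$ times an action kernel of finite rank, (A4) holds with $\alpha=m/(2\nu+m)$. Indeed, for every $r$ the features lie within $O(r^{-\nu/m})$ of an $r$-dimensional subspace \citep{W05}. Hence $\tr[\bK(\bK+uI)^{-1}]\le r+O(tr^{-2\nu/m}/u)$, and this trace is also at most $t/u$. It is therefore $O((t/u)^\alpha)$. Integrating against $du/u$ over $u\ge\lambda$ gives the log-determinant. The exponents of $T$ compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & general $\alpha$ & $m=3$, $\nu=1/2$ & $\alpha=1$\\
\hline
\citet{CG19} & $\frac12+\alpha$ & vacuous & vacuous\\
bandit rate $\sqrt{\gamma_TT}$ & $\frac{1+\alpha}2$ & $0.875$ & vacuous\\
Theorem \ref{thm:upper}, weak reading & $1-\frac1{m+2+\alpha}$ & $0.826$ & $\frac{m+2}{m+3}$\\
Theorem \ref{thm:upper}, strong reading & $1-\frac1{2+2\alpha}$ & $0.714$ & $\frac34$\\
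\hline
\end{tabular}
\end{center}
The last row improves on the first two for every $\alpha$. The third row does so only for rough kernels, which include $\nu=1/2$ in every dimension.

\paragraph{Proof Sketch for Theorem \ref{thm:upper}}
The proof has four steps.

(a) Online regression keeps the total squared prediction error at $\tO(\tau^{\alpha/(1+\alpha)})$, whichever states are visited.

(b) The rule \eqref{eq:policy} bounds $V_h^\star(s)$ using only the errors at the actions it plays.

(c) A small total error could still be concentrated on one cell and make the learner abandon that cell wrongly. The certificates measure the error of each group and widen its slab accordingly. They are valid because stored outcomes cannot influence which episodes join the box.

(d) Each opening either removes a fraction $\delta^d$ of the volume of a polytope, which can happen only $N$ times, or shows that the widths at period $h$ are at most $1+O(1/H)$ times those at period $h+1$, up to error terms. Backward induction bounds the widths, and the widths bound the regret.

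\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\cS=[0,1]^m$, $H=2$, $L=\sigma=1$ and $B=m$. Either let $k_\cS$ be the Mat\'ern-$\nu$ kernel and $\alpha=m/(2\nu+m)$, or put $\nu=0$, $\alpha=1$ and let $k_\cS$ be a suitable bounded kernel depending on $\tau$. For each part below and all large $\tau$, there are a finite action set, a linear transition kernel, and a reward kernel equal to $k_\cS$ times an action kernel of rank two, with $\Gamma=O(\ln\tau)$, such that the following holds. Every algorithm, even one that knows the transitions, has expected regret at least
\begin{itemize}
\item[(a)] $c\,\tau^{1-1/(2+2\alpha)}$ on some MDP satisfying (A2)--(A4) and $V_h^\star\equiv0$;
\item[(b)] $c\,\tau^{1-1/p'}$, with $p'=2+\alpha+\frac{1+\alpha}2\cdot\frac mq$, on some MDP satisfying (A1$_q$) and (A2)--(A4), provided that $\nu<q<\infty$.
\end{itemize}
The constant $c>0$ depends only on $m,\nu,q$.
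\end{theorem}

The MDPs in (a) satisfy both readings of \eqref{eq:A1} and every (A1$_q$). That part is the usual contextual bandit bound \citep{AL99,HSL26}, adapted to our assumptions.

\textbf{\textit{Remark.}} At $\alpha=1$ the two theorems match for every $q$. The minimax exponent over all bounded kernels with $\Gamma=\tO(1)$ is therefore
\[
1-\frac1{\max\{4,\ 3+m/q\}} .
\]
For a fixed Mat\'ern kernel they match whenever $q\ge2\nu+m$, which includes the strong reading.

\paragraph{Comparison with the eluder dimension results}
The bound of \citet{OVR14} involves both the size of the model class and its eluder dimension. The eluder dimension of a finite class can be as large as its cardinality. With finitely many actions, their Lipschitz assumption makes it unnecessary.

\begin{corollary}[Regret without the eluder dimension]\label{cor}
Let $(\oR,\oP)$ belong to a known finite class $\cF$ of maps $\cZ\to[-B,B]^{m+1}$, with $|\cF|\ge2$. Let (A1$_q$) and (A3) hold. Then a variant of Algorithm \ref{alg} satisfies
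\[
\E[\Regret(T)]=\tO\Big(LH^{d+4}\sqrt{|\cA|\ln|\cF|}\;\tau^{1-1/(2+m/q)}\Big).
\]
\end{corollary}

\section{DISCUSSION}

In a kernelized MDP, the Lipschitz assumption already says where to explore, namely in the $m$-dimensional space of mean next states. Beyond the choice of action at a single state, the kernel is needed only for prediction and testing, and a norm bound suffices for both. Two questions remain open. For a fixed Mat\'ern kernel with $q<2\nu+m$, our upper and lower bounds do not meet, and closing the gap seems to require sharing test data between cells. Also, under the strong reading the exponent of $H$ grows with $m$. We do not know when a bound polynomial in both is possible.

\appendix

\section{PRELIMINARIES}

\subsection{Results on Kernel Regression}

\begin{lemma}[Online regression]\label{lem:reg}
Let $\norm f_k\le B$, $k(z,z)\le1$ and $\lambda\ge8$. Run \eqref{eq:newton} on at most $\tau$ samples $y_t=f(z_t)+\xi_t$, where the $z_t$ are chosen adaptively and the $\xi_t$ are conditionally $\sigma$-sub-Gaussian. Let $\hat f_t$ be the predictor before sample $t$, and let $\Delta_t=f(z_t)-\hat f_t(z_t)$. With probability at least $1-3\tau e^{-\iota}$,
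\[
\sum_t\Delta_t^2\le2\lambda B^2+16\sigma^2\iota\big(1+\gamma_\tau(k,\lambda)\big).
\]
\end{lemma}

\begin{proof}
Let $\bA_t$ be the operator after sample $t$, and let $u_t=\phi(z_t)^T\bA_t^{-1}\phi(z_t)$. Then $u_t\le1/8$, and the determinant lemma gives $\sum_tu_t\le2\gamma_\tau(k,\lambda)$. The projection does not increase the distance to $f$, so
\[
\norm{\hat f_{t+1}-f}_{\bA_t}^2\le\norm{\hat f_t-f}^2_{\bA_{t-1}}+\Delta_t^2-2\Delta_t(\Delta_t+\xi_t)+u_t(\Delta_t+\xi_t)^2 .
\]
Summing over $t$ gives
\[
\sum\Delta_t^2\le\lambda B^2-2\sum\Delta_t\xi_t+\tfrac14\sum\Delta_t^2+2\sum u_t\xi_t^2 .
\]
By the exponential supermartingale, $-2\sum\Delta_t\xi_t\le\frac14\sum\Delta_t^2+8\sigma^2\iota$ except with probability $e^{-\iota}$. Also $\max_t\xi_t^2\le2\sigma^2\iota$ except with probability $2\tau e^{-\iota}$. Substitute both and rearrange.
\end{proof}

We use the Hanson--Wright inequality \citep{RV13} in the following form. If $\xi$ has independent, centered, $\sigma$-sub-Gaussian entries and $X$ is a fixed matrix with zero diagonal, then with probability at least $1-2e^{-\iota}$,
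\begin{equation}\label{eq:HW}
|\xi^TX\xi|\le C_1\sigma^2\big(\norm X_F\sqrt\iota+\norm X\,\iota\big).
\end{equation}

\begin{lemma}[Certificates measure the error]\label{lem:cert}
Let $k$ satisfy $k(z,z)\le1$ and (A4), and let $\norm f_k\le B$. Fix points $z_1,\dots,z_t$ and $\hat y\in\Real^t$. Let $\mathbf f=(f(z_j))_j$, $\Delta=\mathbf f-\hat y$ and $y=\mathbf f+\xi$, with $\xi$ as above. With probability at least $1-4e^{-\iota}$,
\[
\norm\Delta^2\le\Cert\le11\norm\Delta^2+8\zeta .
\]
Moreover $\zeta=\tO(t^\theta)$.
\end{lemma}

\begin{proof}
Put $\mu=4t^\theta$. We have $0\preceq S\preceq I$ and $S\preceq\bK/\mu$. Hence $S_{jj}\le1/4$ and $\norm{S^\circ}\le1$. Since $(1-\theta)\alpha=2\theta$,
\[
\norm{S^\circ}_F^2\le\tr S\le2\gamma_t(k,\mu)\le2c_\gamma t^{2\theta}.
\]
This gives $\zeta=\tO(t^\theta)$.

Let $Y=\hat y^T(I-S)\hat y$. We have $\mathbf f^T(I-S)\mathbf f=\mu\,\mathbf f^T(\bK+\mu I)^{-1}\mathbf f\le\mu B^2$. The triangle inequality in the seminorm of $I-S$ therefore gives
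\[
\Delta^T(I-S)\Delta\le2\mu B^2+2Y,\qquad Y\le2\mu B^2+2\norm\Delta^2 .
\]
Let $Z=(y-\hat y)^TS^\circ(y-\hat y)=\Delta^TS^\circ\Delta+2\Delta^TS^\circ\xi+\xi^TS^\circ\xi$. Except with probability $2e^{-\iota}$, the middle term has absolute value at most $2\sigma\norm\Delta\sqrt{2\iota}\le\frac14\norm\Delta^2+8\sigma^2\iota$. Together with \eqref{eq:HW},
\[
|Z-\Delta^TS^\circ\Delta|\le\tfrac14\norm\Delta^2+\zeta-2\mu B^2 .
\]
On this event,
\[
\norm\Delta^2=\Delta^TS^\circ\Delta+\sum_jS_{jj}\Delta_j^2+\Delta^T(I-S)\Delta\le Z+\tfrac12\norm\Delta^2+\zeta+2Y .
\]
As $\Cert=2Z+4Y+2\zeta$, this is the lower bound. The upper bound follows from $Z\le\frac54\norm\Delta^2+\zeta$ and $Y\le\zeta+2\norm\Delta^2$.
\end{proof}

\subsection{Results on Convex Bodies}

\begin{lemma}[Adding widths and cutting volume]\label{lem:geom}
Let $\cW\subset\Real^d$ be compact and convex with nonempty interior, and let $0<\delta<1/2$.
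\begin{itemize}
\item[(a)] $\Real^d$ can be partitioned into at most $(3/\delta)^d$ classes so that any $u_1,\dots,u_t$ from one class satisfy $\wid_\cW(\sum_ju_j)\ge(1-\delta)\sum_j\wid_\cW(u_j)$.
\item[(b)] If $u\ne0$ and $b-a\le(1-2\delta)\wid_\cW(u)$, then $\vol\{w\in\cW:a\le\inner wu\le b\}\le(1-\delta^d)\vol\cW$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The body $\mathcal K=\cW-\cW$ is symmetric, with support function $\wid_\cW$. By the volumetric bound there is $\mathcal V\subset\mathcal K$ with $|\mathcal V|\le(3/\delta)^d$ and $\mathcal K\subset\mathcal V+\delta\mathcal K$. So each $u$ can be assigned a $v\in\mathcal V$ with $\inner vu\ge(1-\delta)\wid_\cW(u)$. For vectors assigned the same $v$, sum these inequalities and use $\wid_\cW(\sum u_j)\ge\inner v{\sum u_j}$.

(b) The range of $\inner\cdot u$ on $\cW$ extends beyond $[a,b]$ by at least $\delta\wid_\cW(u)$ at one end, say the upper one. Let $w_0$ maximize $\inner\cdot u$ on $\cW$. The set $w_0+\delta(\cW-w_0)$ lies in $\cW$ and has volume $\delta^d\vol\cW$. On it $\inner wu\ge b$, so it meets the slab in a null set.
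\end{proof}

\section{ANALYSIS OF CERTIFIED VALUE BRACKETING}

\subsection{Preliminary Definitions and Results}

Define the prediction error, its average under the policy, and the optimistic gap:
\begin{gather*}
D_{l,h}(z)=2L^2\sum_{i=0}^m\big(f_i(z)-\hat f_{l,h,i}(z)\big)^2\le D_{\max},\qquad
\overline D_{l,h}(s)=\sum_a\pi_{l,h}(a\mid s)D_{l,h}(s,a),\\
g_{l,h}(s,a)=\max_{a'}Q^+_{l,h}(s,a')-Q^+_{l,h}(s,a).
\end{gather*}
When the argument is omitted, they are evaluated at $z_{l,h}$ or $s_{l,h}$. By Cauchy--Schwarz and $L\ge1$,
\begin{equation}\label{eq:err}
|\oR(z)-\hat R_{l,h}(z)|+L\norm{\oP(z)-\hat P_{l,h}(z)}_2\le\sqrt{D_{l,h}(z)}\le\frac1\eta+\eta D_{l,h}(z).
\end{equation}
The label $J_l$ is independent of the past and of the trajectory of episode $l$. So for any bounded $X_l$ determined by these,
\begin{equation}\label{eq:role}
\E\sum_{l:J_l=j}X_l=\frac1H\,\E\sum_{l=1}^\tau X_l .
\end{equation}
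Apply Lemma \ref{lem:reg} to each predictor, and bound $\Delta_t^2$ by $4B^2$ on the failure event. With (A4) and \eqref{eq:role} for $j=0$, we get for every $h$
\begin{equation}\label{eq:total}
\E\sum_l\overline D_{l,h}=\E\sum_lD_{l,h}=\tO\big(L^2H\tau^{\alpha/(1+\alpha)}\big).
\end{equation}

\begin{lemma}[One-step bounds]\label{lem:sandwich}
For all $l,h,s$, we have $\sum_a\pi_{l,h}(a\mid s)g_{l,h}(s,a)\le\Gamma/\eta$. If $U^-_{l,h}\le U_h\le U^+_{l,h}$ on $\cX$, then for all $z$ and $s$,
\begin{align}
Q_h^\star(z)&\ge Q^-_{l,h}(z)-1/\eta-\eta D_{l,h}(z),\label{eq:low}\\
V_h^\star(s)&\le\max_aQ^+_{l,h}(s,a)+\Gamma/\eta+\eta\overline D_{l,h}(s)+\eta D_{\max}/\tau .\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Fix $l,h,s$ and drop them from the notation. The derivative of $\cI$ with respect to $\pi(a)$ is
\[
v(a)=\sum_i\phi_i(s,a)^T(\Sigma_{i,s,\pi}+I/\tau)^{-1}\phi_i(s,a)\ge0 .
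\]
Since $x/(1+x)\le\ln(1+x)$, we have $\E_\pi v\le\cI(\pi)\le\Gamma$. First-order optimality in \eqref{eq:policy} gives
\[
v(a)-\eta g(a)\le\Gamma-\eta\E_\pi g\qquad\text{for all }a .
\]
Taking $a$ with $g(a)=0$ shows $\E_\pi g\le\Gamma/\eta$. Dropping $\E_\pi g\ge0$ shows $v(a)\le\Gamma+\eta g(a)$.

By \eqref{eq:U} and \eqref{eq:err}, $Q^--\sqrt D\le Q^\star\le Q^++\sqrt D$. This gives \eqref{eq:low}. Each $f_i-\hat f_i$ has RKHS norm at most $2B$, so Cauchy--Schwarz gives
\[
(f_i-\hat f_i)(s,a)^2\le v(a)\big(\E_\pi(f_i-\hat f_i)^2+4B^2/\tau\big).
\]
Summing over $i$, we get $D(a)\le v(a)(\overline D+D_{\max}/\tau)$. Hence
\[
Q^\star(a)\le Q^+(a)+\frac{v(a)}\eta+\frac\eta4\Big(\overline D+\frac{D_{\max}}\tau\Big)
\le\max_{a'}Q^+(a')+\frac\Gamma\eta+\frac\eta4\Big(\overline D+\frac{D_{\max}}\tau\Big).
\]
Maximizing over $a$ gives \eqref{eq:up}.
\end{proof}

\textbf{\textit{Remark.}} Suppose $\cA$ is compact and the maps $a\mapsto\phi_i(s,a)$ are equicontinuous. Run the algorithm on a finite net so fine that the maximum of $Q^\star_h(s,\cdot)$ over the net is within $\frac34\eta D_{\max}/\tau$ of $V_h^\star(s)$. By \eqref{eq:U} and (A2), such a net can be chosen without knowing the MDP. The last display still gives \eqref{eq:up}, and the rest of the analysis is unchanged.

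\begin{lemma}[The brackets are valid]\label{lem:valid}
There is an event $\cE$ of probability at least $1-1/\tau$ on which the following hold.
\begin{itemize}
\item[(i)] At all times, $\cW_{h,c}$ contains every $w$ with $\norm{w-w^\star_{h,c}}_\infty\le r_0$.
\item[(ii)] Every group $G$ of period $h$ satisfies $\hat D_G\le11\sum_{l\in G}(D_{l,h}+D_{l,h+1})+\tO(L^2|G|^\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Independence.} Generate the process in a different order. Draw $J_l$ before episode $l$. If $J_l=h\ge1$, generate that episode only up to $z_{l,h}$. Generate its remainder, using the policy $\pi_l$, when its box is opened, or after episode $\tau$ if the box is never opened. Nothing the algorithm does in between depends on the remainder, so the joint law is unchanged.

Condition on everything generated before an opening of box $(h,c)$. The groups, the pairs $z_{l,h}$, and the predictors and policies of the stored episodes are then fixed. The remainders of these episodes are independent.

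\emph{Concentration.} For a group $G$ of size $t$, put $\mathsf V=\sum_{l\in G}V^\star_{h+1}(s_{l,h+1})$. We require (ii) and
\begin{align}
\Big|\mathsf V-\sum_{l\in G}U_h(\oP(z_{l,h}))\Big|&\le HB\sqrt{2t\iota},\label{eq:c1}\\
\sum_{l\in G}\overline D_{l,h+1}&\le2\sum_{l\in G}D_{l,h+1}+2D_{\max}\iota,\label{eq:c2}\\
\sum_{l\in G}(D_{l,h}+D_{l,h+1})&\le\hat D_G .\label{eq:c3}
\end{align}
By \eqref{eq:U} and Hoeffding's inequality, \eqref{eq:c1} fails with probability at most $2e^{-\iota}$. For \eqref{eq:c2}, condition also on the states $s_{l,h+1}$ and use $\E e^{-X}\le e^{-\E X/2}$ for $X\in[0,1]$. It fails with probability at most $e^{-\iota}$. For \eqref{eq:c3} and (ii), apply Lemma \ref{lem:cert} to each outcome at period $h$. Then condition on the pairs $z_{l,h+1}$ and apply it to each outcome at period $h+1$.

In total a group fails with conditional probability at most $(8m+11)e^{-\iota}$. There are at most $\tau$ groups. So the event $\cE$ that no group fails has probability at least $1-1/\tau$.

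\emph{Induction.} Claim (i) holds initially. Assume it has held before some opening. By \eqref{eq:taylor}, Lemma \ref{lem:sandwich} then applies to all the stored episodes. Let $\norm{w-w^\star_{h,c}}_\infty\le r_0$, so that $|\inner{w-w^\star_{h,c}}{\Psi_G}|\le t/\eta$. Combine this with \eqref{eq:taylor}, \eqref{eq:err}, \eqref{eq:c1} and $HB\sqrt{2t\iota}\le t/\eta+\eta\iota H^2B^2$ to get
\[
|\inner w{\Psi_G}-\mathsf V|\le t\varepsilon+\frac{3t}\eta+\eta\sum_{l\in G}D_{l,h}+\eta\iota H^2B^2 .
\]
By $V^\star_{h+1}(s_{l,h+1})\ge Q^\star_{h+1}(z_{l,h+1})$, \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:c2},
\[
\sum_{l\in G}y_l^--\frac t\eta-\eta\sum_{l\in G}D_{l,h+1}\ \le\ \mathsf V\ \le\ \sum_{l\in G}y^+_l+\frac{t\Gamma}\eta+2\eta\sum_{l\in G}D_{l,h+1}+3\eta\iota D_{\max}.
\]
With \eqref{eq:c3} and $\Gamma\ge1$, these two displays place $w$ in the slab \eqref{eq:slab}. So (i) still holds after the opening.
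\end{proof}

\subsection{Regret Analysis}

Let $W_h=\E\sum_{l=1}^\tau\omega_{l,h}$, and put
\[
\Xi=\tau\varepsilon+\frac{\tau\Gamma}\eta+\eta L^2H^{2d+4}\Lambda+LH^{d+2}M .
\]

\begin{lemma}[Sum of widths]\label{lem:width}
For every $h$, $W_h=\tO(H\Xi)$.
\end{lemma}

\begin{proof}
Work on $\cE$, and fix $h<H$ and a cell $c$. Let $\Omega$ be the total weight ever stored in box $(h,c)$. The stored episodes form \emph{batches}: one for each opening, and possibly a last one that is never opened. By the opening rule, each batch has weight at most $1+\rho\Omega+\omega_{\max}$. Each opening multiplies $1+\rho\Omega'$ by at least $1+\rho$. So there are at most $\frac2\rho\ln(1+\tau\omega_{\max})=\tO(H^{d+1})$ openings.

Let $\ell_G=\sum_{l\in G}(y_l^+-y_l^-)+2b_G\ge0$ be the length of the interval in \eqref{eq:slab}. Call $G$ \emph{thin} if $\ell_G\le(1-2\delta)\wid_\cW(\Psi_G)$, where $\cW$ is the polytope just before the opening. We have $\Psi_G\ne0$, because $\psi$ contains the constant monomial. By Lemma \ref{lem:geom}(b), an opening with a thin group multiplies the volume by at most $e^{-\delta^d}$. The volume starts at $(2R_0)^d$, and by Lemma \ref{lem:valid}(i) it never falls below $(2r_0)^d$. Hence at most $N$ openings have a thin group. These batches and the unopened one have total weight at most
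\[
\delta\Omega+(N+1)(1+\omega_{\max}).
\]

The polytope does not change while its box fills. So Lemma \ref{lem:geom}(a) shows that every group that is not thin satisfies $(1-3\delta)\sum_{l\in G}\omega_{l,h}\le\ell_G$. Therefore
\begin{equation}\label{eq:cell}
(1-4\delta)\Omega\le\sum_G\ell_G+(N+1)(1+\omega_{\max}).
\end{equation}
We have $y_l^+-y_l^-\le g_{l,h+1}+\omega_{l,h+1}+2\varepsilon$. With Lemma \ref{lem:valid}(ii), this gives $\ell_G\le\sum_{l\in G}X_l+\tO(\eta L^2H^2|G|^\theta)$, where
\[
X_l=\omega_{l,h+1}+g_{l,h+1}+4\varepsilon+8\Gamma/\eta+44\eta(D_{l,h}+D_{l,h+1})\ge0 .
\]
Over all cells, period $h$ has $\tO(MH^{2d+1})$ groups, and their sizes sum to at most $\tau$. By H\"older's inequality, $\sum_G|G|^\theta=\tO(H^{2d+1}M^{1-\theta}\tau^\theta)$. Summing \eqref{eq:cell} over the cells, we get on $\cE$
\[
(1-4\delta)\sum_{l:J_l=h}\omega_{l,h}\le\sum_{l:J_l=h}X_l+\tO\big(\eta L^2H^{2d+3}\Lambda+LH^{d+1}M\big).
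\]
Take expectations. The complement of $\cE$ contributes at most $\omega_{\max}$ to the left side. Multiply by $H$, and use \eqref{eq:role}, \eqref{eq:total} and $\E g_{l,h+1}\le\Gamma/\eta$. This yields
\[
\Big(1-\frac1{2H}\Big)W_h\le W_{h+1}+\tO(\Xi).
\]
Since $W_H=0$ and $(1-\frac1{2H})^{-H}\le2$, the lemma follows.
\end{proof}

\subsubsection{Regret Bound for Arbitrary State Kernels: Proof of Theorem \ref{thm:upper}}

Telescoping the Bellman equation along each episode gives
\begin{equation}\label{eq:adv}
\E[\Regret(T)]=\E\sum_{l=1}^\tau\sum_{h=1}^H\big(V_h^\star(s_{l,h})-Q_h^\star(z_{l,h})\big).
\end{equation}
Each term lies in $[0,2HB]$, so the complement of $\cE$ contributes at most $2H^2B$. On $\cE$, by \eqref{eq:low} and \eqref{eq:up}, each term is at most
\[
g_{l,h}+\omega_{l,h}+2\varepsilon+\frac{2\Gamma}\eta+\eta\Big(D_{l,h}+\overline D_{l,h}+\frac{D_{\max}}\tau\Big).
\]
Lemma \ref{lem:sandwich}, Lemma \ref{lem:width} and \eqref{eq:total} now give $\E[\Regret(T)]=\tO(H^2\Xi)$.

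Since $M\le\tau$, we have $M\le\Lambda$ and so $M\le\sqrt{\tau\Lambda}$. By the choice of $\eta$,
\[
\Xi\le\tau\varepsilon+3LH^{d+2}\sqrt{\Gamma\tau\Lambda},\qquad
\sqrt{\tau\Lambda}\le\tau^{1-\frac1{2+2\alpha}}+\tau(M/\tau)^{\frac1{2+\alpha}} .
\]
By the choice of $K$, both $\varepsilon/L$ and $(M/\tau)^{1/(2+\alpha)}$ are $O(\tau^{-1/(2+\alpha+m/q)})$. This proves the theorem. \qed

\subsubsection{Finite Model Classes: Proof of Corollary \ref{cor}}

We may assume $|\cA|\le\tau$. The kernels were used in three places, and we replace each.

\emph{Policy.} In \eqref{eq:policy}, use $\phi_i(s,a)=\sqrt{|\cA|}\,e_a\in\Real^{\cA}$. At a fixed state, any function bounded by $2B$ is linear in these features with norm at most $2B$. So Lemma \ref{lem:sandwich} holds, and $\Gamma=O(|\cA|\ln\tau)$.

\emph{Predictors.} For each $h$ and $i$, give $f'\in\cF$ the weight $\exp(-\beta\sum_t(y_t-f'_i(z_t))^2)$, with $\beta=1/(4\sigma^2+4B^2)$. Predict with the weighted mean, and let $\Delta_t$ be its error. Let $Z_t\ge1$ be the total weight after $t$ samples divided by the weight of the true model.

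A model whose error at $z_t$ is $u$ has its relative weight multiplied by $e^{-\beta(u^2+2u\xi_t)}$. The conditional mean of this factor is at most $e^{-\beta u^2/2}\le1-\beta u^2/4$. By Jensen's inequality, $Z_t\exp(\frac\beta4\sum_{j\le t}\Delta_j^2)$ is a supermartingale starting from $|\cF|$. So $\sum_t\Delta_t^2\le\frac4\beta(\ln|\cF|+\iota)$ except with probability $e^{-\iota}$. This replaces Lemma \ref{lem:reg}.

\emph{Certificates.} Fix $1\le h<H$, a period $j\in\{h,h+1\}$ and an outcome $i$. Let $X_l\in[0,1]$ be the squared error of $\hat f_{l,j,i}$ at $z_{l,j}$, divided by $4B^2$. Since $e^{x/3}+e^{-x}\le2$ on $[0,1]$, the process
\[
\exp\Big(\sum_lX_l\big(\tfrac13\ind\{J_l=h\}-\ind\{J_l=0\}\big)\Big)
\]
is a supermartingale. So $\sum_{J_l=h}X_l\le3\sum_{J_l=0}X_l+3\iota$ except with probability $e^{-\iota}$. It follows that the constant $\Cert=60(\sigma^2+B^2)(\ln|\cF|+\iota)$ satisfies \eqref{eq:c3} for all groups at once, except with probability $3(m+1)He^{-\iota}$.

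The analysis now applies with $\alpha=\theta=0$ and $\Lambda=M\ln|\cF|$, and gives the stated bound. \qed

\section{LOWER BOUNDS: PROOF OF THEOREM \ref{thm:lower}}

\subsection{The Family of MDPs}

Cut $[0,1]^m$ into $M=K^m$ equal cells, and cut each cell into $\kappa$ equal subcubes, where $\kappa$ is an $m$-th power. Fix a smooth $\chi:\Real^m\to[0,1]$ supported in the open unit cube and equal to $1$ at its center. Let $\bar\chi=\int\chi$, and let $\chi_j$ be the rescaled copy of $\chi$ on subcube $j$.

An action is a pair $(x,b)$, where $x$ is the center of a cell and $b\in\{\pm1\}$. The next state is uniform on that cell, so $\oP(s,(x,b))=x$. This map has norm $m$ for the linear kernel $k_P((z,i),(z',i'))=\ind\{i=i'\}\,x^Tx'/m$. Every episode starts at $0$, where all $\chi_j$ vanish. Rewards carry independent $\mathcal N(0,1)$ noise, and their kernel is $k_\cS(s,s')\ind\{b=b'\}$. At a fixed state all kernels have bounded rank, so $\Gamma=O(\ln\tau)$.

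When $\nu=0$, take $k_\cS(s,s')=\sum_j\chi_j(s)\chi_j(s')$. In both cases, for any set $\mathcal J$ of at most $\kappa$ subcubes and any signs $\xi_j$,
\begin{equation}\label{eq:norm}
\Big\lVert\sum_{j\in\mathcal J}\xi_j\chi_j\Big\rVert_{k_\cS}^2\le C\kappa(M\kappa)^{2\nu/m}=C\kappa^{1/\alpha}M^{1/\alpha-1}.
\end{equation}
For $\nu=0$ this holds because the $\chi_j$ are orthonormal. For $\nu>0$, the RKHS norm is equivalent to the Sobolev norm of order $\nu+m/2$ \citep{W05}. The supports are disjoint, so the squared Sobolev norm of integer order $r$ is $O(\kappa(M\kappa)^{2r/m-1})$. Interpolation extends this to real $r$.

Given a small $\epsilon>0$ and $K$, set $\kappa=\lfloor c_1(\epsilon^{-2\alpha}M^{\alpha-1})^{1/m}\rfloor^m$, where $c_1\le1$ is a small constant. By \eqref{eq:norm}, all the reward functions below have RKHS norm at most $1$. Also $\kappa\le\epsilon^{-2}$.

\subsection{Proof of Part (a)}

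Take $K=1$ and $\epsilon=c_2\tau^{-1/(2+2\alpha)}$. Then $\kappa\asymp\epsilon^{-2\alpha}$, and $\tau\epsilon^2\le\kappa$ if $c_2$ is small. For uniform $\xi\in\{\pm1\}^\kappa$, let
\[
\oR(s,(x,b))=-\epsilon\sum_j\ind\{b=\xi_j\}\chi_j(s).
\]
The best mean reward at every state is $0$, so $V_h^\star\equiv0$.

Flipping $\xi_j$ changes the law of the history by Kullback--Leibler divergence at most $\tau\epsilon^2/(2\kappa)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Fix an episode $l$ and a state $s$ in subcube $j$. Averaged over $\xi$, the policy $\pi_l$ plays $b=\xi_j$ at $s$ in period two with probability at least $1/4$. The second state is uniform, so the average regret is at least $\tau\epsilon\bar\chi/4$. \qed

\subsection{Proof of Part (b)}

Take $\epsilon=c_2\tau^{-1/p'}$ and $K=\lfloor c_1\epsilon^{-1/q}\rfloor$. Since $\nu<q$, both $K$ and $\kappa$ tend to infinity with $\tau$, and $M\sqrt\kappa\,\epsilon^{-2}\asymp\epsilon^{-p'}$. Let $t=\lceil4\tau/M\rceil$. For small $c_2$ and large $\tau$,
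\[
\epsilon\le\tfrac12,\qquad t\le\tau/2,\qquad t\le\sqrt\kappa/(4\epsilon^2).
\]
For a cell $c$ and signs $\xi$ on its subcubes, let
\[
F_\xi=\epsilon\sum_{j\subset c}\xi_j\chi_j,\qquad\oR(s,(x,b))=bF_\xi(s).
\]
Then $V_2^\star=|F_\xi|$. Its expectation after action $(x,b)$ is $\epsilon\bar\chi$ if $x$ is the center of $c$, and $0$ otherwise. So \eqref{eq:U} holds with $U_1$ equal to $\epsilon\bar\chi$ times the rescaled copy of $\chi$ on $c$. The Lipschitz, derivative and H\"older constants of $U_1$ are $O(\epsilon K^q)=O(c_1^q)$. Hence (A1$_q$) holds with $L=1$ for small $c_1$.

Say that an episode \emph{visits} $c$ if its first action points to $c$. By \eqref{eq:adv}, the expected regret is at least $\epsilon\bar\chi$ times the expected number of episodes that do not visit $c$.

Run the algorithm on the MDP with $\oR=0$, and choose a cell $c$ that is visited at most $\tau/M$ times in expectation. By Markov's inequality, the event $\mathcal B$ that $c$ is visited fewer than $t$ times has probability at least $3/4$.

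Now plant $F_\xi$ in $c$, with $\xi$ uniform. Multiplying the second reward of an episode by its sign $b$, we see that successive visits read successive entries of an i.i.d.\ sequence $(s,F_\xi(s)+\mathcal N(0,1))$, with $s$ uniform on $c$. No other observation depends on $F_\xi$. The event $\mathcal B$ is determined by the first $t$ entries and by randomness whose law is the same in all these MDPs.

Consider the likelihood ratio of these $t$ entries under the mixture over $\xi$, relative to $F=0$. Let $\xi'$ be an independent copy of $\xi$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the second moment of this ratio is
\[
\E_{\xi,\xi'}\Big(\E_se^{F_\xi(s)F_{\xi'}(s)}\Big)^t
\le\E_{\xi,\xi'}\exp\Big(\frac{t\epsilon^2\int\chi^2}{\kappa}\sum_j\xi_j\xi_j'+t\epsilon^4\Big)
\le\exp\Big(\frac{t^2\epsilon^4}{2\kappa}+t\epsilon^4\Big).
\]
The last exponent is at most $1/32+1/8$, so the second moment is at most $5/4$. The total variation distance is therefore at most $1/4$, and $\mathcal B$ has probability at least $1/2$ under the mixture. On $\mathcal B$, at least $\tau/2$ episodes do not visit $c$. The regret averaged over $\xi$ is thus at least $\tau\epsilon\bar\chi/4$, and some $\xi$ attains this. \qed

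\end{document}
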